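# Time-Efficient Exploration in Associative Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret that polynomial-time learners can achieve in the associative bandit problem, where each of $k$ arms pays off according to a hidden function of an observed input. With unlimited computation, regret of order $k\sqrt T$ over $T$ steps is attainable. We show that the polynomial-time rate is $kT^{2/3}$. The lower bound assumes subexponential hardness of learning parity with noise. It applies to all efficient algorithms, even when the hidden functions are conjunctions. The matching upper bound holds for every concept class that is efficiently learnable from statistical queries. It also holds for generalized linear payoffs with any monotone Lipschitz link, where a new second-order update improves the previous exponent of $3/4$, even against adversarial inputs. Finally, we show that the exponent for concept classes remains $2/3$ when actions have delayed effects.

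## 1. Introduction

Reinforcement learning combines generalization, exploration, and temporal credit assignment. Strehl et al. (2006) studied the first two in the associative bandit problem. They found that pulling every arm equally often suffices to learn a good policy, and they expected that low regret would call for more careful exploration.

Later work appeared to confirm this. Uniform exploration gives regret $T^{2/3}$, while adaptive exploration gives $\sqrt T$. However, the general $\sqrt T$ algorithms either enumerate the hypotheses or call an oracle with no known efficient implementation, even for conjunctions. We ask what is possible when all computation is counted, and answer the question for each of the three difficulties:

- **Generalization**: Payoffs can be predicted efficiently with absolute error about $N^{-1/2}$ after $N$ examples. This holds for all statistical-query concept classes and all monotone Lipschitz links.
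- **Exploration**: Uniform exploration then has regret about $kT^{2/3}$. Under a standard cryptographic assumption, no efficient exploration method has a better exponent.
- **Temporal credit assignment**: Delayed effects cost a polynomial factor and leave the exponent unchanged.

Section 2 defines the problem and states the main bounds. Section 3 constructs the predictors and derives the upper bound, Section 4 proves the lower bound, Section 5 treats delayed effects, and Section 6 concludes.

## 2. Regret in the Associative Bandit Problem

At each of $T$ steps, the learner sees an input $x_t$, chooses one of $k$ arms, and receives a Boolean payoff. Arm $i$ pays 1 with unknown probability $f_i(x_t)$. Unless stated otherwise, inputs are independent draws from an unknown distribution $D$. We consider two payoff models.

In the *concept model* (Kaelbling, 1994; Strehl et al., 2006), $x\in\{0,1\}^n$ and $f_i(x)=p_i^{h_i(x)}$. The concept $h_i$ belongs to a known class $H$, and $h_i,p_i^0,p_i^1$ are unknown.

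In the *link model*, $x\in\mathbb R^n$, $\|x\|\le1$, and $f_i(x)=\sigma(\langle w_i,x\rangle)$. The link $\sigma:\mathbb R\to[0,1]$ is known, nondecreasing, and 1-Lipschitz. The weights are unknown, with $\|w_i\|\le B$ for a given $B\ge1$. A link *has a floor* if it is not constant and, for some $p^0>0$, satisfies $0\le\sigma(-t)-p^0\le2^{-\Omega(t)}$ as $t\to\infty$. Examples are the clipped rectifier and the logistic function, each rescaled to have a positive base rate. Links and fixed constants are assumed efficiently computable.

**Definition 1** *The regret of an algorithm that pulls arms $a_1,\dots,a_T$ is*
$$\mathtt{Reg}=E\sum_{t=1}^T\Big(\max_i f_i(x_t)-f_{a_t}(x_t)\Big).$$
*The algorithm is* **efficient** *if, given $T$, it runs in time polynomial in $n$, $k$, $T$, and $\log B$.*

A *statistical query* (SQ) asks for $E_{x\sim D}\,\chi(x,h(x))$ to within a stated tolerance, where $\chi$ is efficiently computable and takes values in $[0,1]$ (Kearns, 1998). We call $H$ *SQ-learnable* if a deterministic algorithm can use such queries to find a classifier of error $\epsilon$ under every $D$, with time and inverse tolerance polynomial in $n$ and $1/\epsilon$. Conjunctions, decision lists, and Kaelbling's bounded-width DNF formulas are examples.

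**Theorem 1** *(a) If $H$ is SQ-learnable or is the class of halfspaces, an efficient algorithm has regret $\mathrm{poly}(n,\log T)\,kT^{2/3}$ in the concept model.*

*(b) For every link, an efficient algorithm has regret $\mathrm{polylog}(BT)\,k\,n^{2/3}T^{2/3}$ in the link model. This holds even if an adaptive adversary chooses the inputs.*

The lower bound uses *learning parity with noise* (LPN). For a secret $s\in\mathbb F_2^\kappa$, an LPN sample is $(a,\langle a,s\rangle+e)$, where $a$ is uniform and $e$ is an independent Bernoulli($\tau$) bit.

**Assumption 1** *For some constant $\tau\in(0,1/2)$, no algorithm running in time $2^{O(\sqrt\kappa)}$ recovers every secret with probability $2/3$.*

This level of hardness is used in cryptography (Yu & Zhang, 2016). The algorithm of Blum et al. (2003) takes time $2^{O(\kappa/\log\kappa)}$.

**Theorem 2** *Suppose Assumption 1 holds. Fix $c,\epsilon>0$ and an efficiently computable $k=k(T)$ with $2\le k\le T^{1/3}$ for large $T$.*

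*(a) If $H$ contains the conjunctions, no efficient algorithm has regret at most $n^ckT^{2/3-\epsilon}$ for all $n$ and all large $T$. This remains true for any fixed, known $0<p^0<q<p^1<1$, when one arm always has mean $q$ and the others have payoff probabilities $p^0,p^1$.*

*(b) For any link with a floor, no efficient algorithm has regret at most $(nB)^ckT^{2/3-\epsilon}$ for all $n,B$ and all large $T$.*

Removing either the time limit or the need to explore restores the square root. The table omits factors polynomial in $n$ and $\log(kBT)$.

| Feedback | Computation | Attainable regret |
|---|---|---|
| Chosen arm | Unlimited | $k\sqrt T$ |
| All arms | Polynomial time | $k\sqrt T$ |
| Chosen arm | Polynomial time | $kT^{2/3}$, with no better exponent |

The first row follows from Auer et al. (2002) for concepts, since there are at most $|H|^k(2k)!$ candidate optimal policies, and from Foster and Rakhlin (2020) for links. The second follows by acting greedily on the predictors of Section 3.

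### 2.1. Related Work

Langford and Zhang (2007) obtain regret $T^{2/3}$ with an exact classification oracle. Dudík et al. (2011) and Agarwal et al. (2014) improve this to $\sqrt T$. The oracle's task is NP-hard for conjunctions, but that says nothing about algorithms that avoid it. Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) obtain $\sqrt T$ from regression oracles with squared error about $1/N$.

For links, Filippi et al. (2010) obtain $\sqrt T$ regret multiplied by the reciprocal of the link's smallest slope. This factor is infinite for a rectifier. Without a slope assumption, the best efficient bound we know is the $T^{3/4}$ of Foster and Rakhlin (2020). They combine an exploration rule from Abe et al. (2003) with the GLMtron algorithm of Kakade et al. (2011). Their bound is independent of $n$ and polynomial in $B$. Ours is polynomial in $n$, polylogarithmic in $B$, and has the optimal exponent of $T$.

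Golowich et al. (2024) separate exploration from prediction computationally in multi-step problems, and note that the two are polynomially equivalent for one-step problems. Brukhim et al. (2025) construct structured bandits for which efficient learning is impossible unless RP = NP. Our problems are efficiently learnable, and the obstruction concerns the rate.

The closest lower bound is that of Diakonikolas et al. (2023). They give SQ and low-degree evidence that supervised learning of noisy halfspaces needs $1/\epsilon^2$ examples. We share their idea of hiding a rare concept in constant noise. Our bound covers all efficient algorithms and allows the learner to choose adaptively which payoffs to see.

## 3. Prediction in Absolute Error

Efficient regression methods such as GLMtron give squared error $N^{-1/2}$, which implies absolute error only $N^{-1/4}$. We need the following stronger guarantee.

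**Definition 2** *A* **root-$N$ predictor** *for a family of payoff functions is a polynomial-time algorithm with this property. For every $D$ and every $f$ in the family, given $N\ge0$ independent examples $(x,y)$ with $E[y\mid x]=f(x)$, it returns an efficiently computable $\hat f$ with values in $[0,1]$ such that*
$$E\|\hat f-f\|_1\le P/\sqrt{N+1}.$$
*Here $\|g\|_1=E_{x\sim D}|g(x)|$, and $P=\mathrm{poly}(n,\log(N+2))$ is nondecreasing in $N$.*

### 3.1. From Prediction to Regret

Choosing the arm with the largest predicted payoff loses at most
$$\sum_{i=1}^k|\hat f_i(x)-f_i(x)|. \tag{1}$$
Given a root-$N$ predictor, pull each arm $N=\lceil T^{2/3}\rceil$ times and then act greedily. The regret is at most $kN+kPT/\sqrt N$. Theorem 1(a) therefore follows once we construct predictors, which we do in Section 3.3.

### 3.2. Monotone Links

Algorithm 1 keeps a weight estimate and an ellipsoid around it. Its weight update descends from GLMtron, and its determinant analysis from the online Newton step (Hazan et al., 2007). The new ingredient is the rate at which the ellipsoid contracts. It contracts in proportion to the variation of the link across the ellipsoid, so it never assumes curvature where the link is flat.

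**Algorithm 1** PredictLink (for at most $N\ge2$ rounds)

1. Set $L=n\ln(1+N^3B^2)$, $R=64L$, and $\eta=R/\sqrt{32N\ln N}$. Start with $w=0$ and $M=I/B^2$.
2. On input $x$, compute $\nu=\sqrt{x^\top M^{-1}x}$, $\sigma_\pm=\sigma(\langle w,x\rangle\pm\nu)$, and $V=\sigma_+-\sigma_-$. Predict $\hat p=(\sigma_++\sigma_-)/2$.
3. Receive $y$. If $\nu>1/N$, update $w$ and then $M$:
$$w\leftarrow w+\eta(y-\hat p)\frac{M^{-1}x}{\nu},\qquad M\leftarrow M+\frac{\eta V}{4R}\,\frac{xx^\top}{\nu^2}.$$

**Lemma 1** *Let the inputs be chosen adaptively, and let $y_t$ have conditional mean $p_t=\sigma(\langle w^*,x_t\rangle)$, where $\|w^*\|\le B$. Over at most $N$ rounds,*
$$E\sum_t|\hat p_t-p_t|=O\big(n\log(BN)\sqrt{N\log N}\big).$$

**Proof:** Since $\eta\le R$, an update multiplies $\det M$ by $1+\eta V/(4R)\ge e^{\eta V/(8R)}$. The eigenvalues of $M$ never exceed $B^{-2}+N^3$, so $\ln\det M$ increases by at most $L$ in total. Summing over updates,
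$$\sum\eta V\le8RL=R^2/8. \tag{2}$$

Let $Q=(w^*-w)^\top M(w^*-w)$, which is initially at most 1. Consider an update that begins with $Q\le R^2$. Write $e=|p-\hat p|$ and $z=\langle w^*-w,x\rangle/\nu$. The Cauchy–Schwarz inequality gives $|z|\le R$. The new value of $Q$ is
$$\begin{aligned}Q'&=Q-2\eta(y-\hat p)z+\eta^2(y-\hat p)^2+\frac{\eta V}{4R}\big(z-\eta(y-\hat p)\big)^2\\&\le Q-2\eta(y-\hat p)z+\frac{\eta Vz^2}{2R}+2\eta^2.\end{aligned}$$

We claim that
$$-2(p-\hat p)z+\frac{Vz^2}{2R}\le2V-e.$$
If $|z|\ge1$, monotonicity gives $(p-\hat p)z=e|z|$ and $e\ge V/2$. The left side is then at most $-2e|z|+e|z|\le-e$. If $|z|<1$, then $p\in[\sigma_-,\sigma_+]$ and $e\le V/2$. The left side is then at most $3V/2\le2V-e$. This proves the claim, and hence
$$Q'\le Q-\eta e+2\eta V+2\eta^2-2\eta(y-p)z. \tag{3}$$

Include the last term of Equation 3 on updates that begin with $Q\le R^2$, and replace it by zero on other rounds. These terms are martingale differences, each confined to an interval of length $2\eta R$. By the maximal Azuma–Hoeffding inequality, all their partial sums are at most $R^2/4$, except with probability $\exp(-R^2/(32N\eta^2))=1/N$.

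When this bound holds, induction using Equations 2 and 3 shows that after every update
$$Q+\eta\sum e\le1+R^2/4+2\eta^2N+R^2/4\le R^2.$$
The total error on updates is thus at most $R^2/\eta$. On a round without an update, $|\langle w^*-w,x\rangle|\le R\nu\le R/N$, so the Lipschitz condition gives $e\le(R+1)/N$. The failure event adds at most 1 to the expectation. □

A round takes $O(n^2)$ arithmetic operations if $M^{-1}$ is maintained. The eigenvalues of $M$ stay in $[B^{-2},1+N^3]$, so polynomial precision suffices.

**Proof of Theorem 1(b):** Let $\rho=(n^2/T)^{1/3}$. The bound is trivial if $k\rho>1$. Otherwise, keep one copy of Algorithm 1 per arm, with $N=\lceil2\rho T\rceil$. At each step, explore each arm with probability $\rho$, and act greedily with the remaining probability. Train each copy only on the first $N$ explorations of its arm.

The expected number of further explorations of an arm is at most $\sqrt N$, by the binomial variance bound. Lemma 1 therefore bounds its expected total error on exploration steps by $\mathrm{polylog}(BT)\,n\sqrt N$. Inputs and predictions are fixed before the exploration coin is tossed, so its expected error over all steps is $1/\rho$ times as large. By Equation 1,
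$$\mathtt{Reg}\le k\rho T+\mathrm{polylog}(BT)\,kn\sqrt{T/\rho}.$$
Substituting $\rho$ proves the bound. □

### 3.3. Concept Classes

We use a theorem of Aslam and Decatur (1998). If $H$ is SQ-learnable, it has an efficient SQ learner that reaches error $\epsilon$ with at most $J$ queries, each of tolerance at least $\epsilon/J$, where $J=\mathrm{poly}(n,\log(1/\epsilon))$.

**Lemma 2** *If $H$ is SQ-learnable or is the class of halfspaces, the functions $p^{h(x)}$ with $h\in H$ have a root-$N$ predictor.*

**Proof:** Suppose first that $p^0$ and $p^1$ are known.

For an SQ-learnable class, let $\alpha$ be the desired error and $\Delta=|p^1-p^0|$. If $\Delta\le\alpha$, output the constant $p^0$. Otherwise, run the learner above with $\epsilon=\alpha/\Delta$. The quantity
$$\chi(x,0)+\big(\chi(x,1)-\chi(x,0)\big)\frac{y-p^0}{p^1-p^0}$$
is an unbiased estimate of the answer to query $\chi$ and has magnitude $O(1/\Delta)$. By Hoeffding's inequality, $O(J^2\alpha^{-2}\log(J/\alpha))$ fresh examples per query make all answers valid with probability $1-\alpha$. If $\hat h$ is the resulting classifier, $p^{\hat h(x)}$ has expected absolute error at most $2\alpha$. Solving for $\alpha$ gives the required rate.

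A halfspace on $\{0,1\}^n$ has an affine representation that is at least 1 on positive inputs and at most 0 on negative ones, with coefficients of size $2^{O(n\log n)}$ (Muroga, 1971). Complementing if necessary, assume $p^1\ge p^0$. Use the link that rises linearly from $p^0$ to $p^1$ on $[0,1]$, and inputs $(x,1)/\sqrt{n+1}$. By Lemma 1, the prediction rule from a uniformly random round has the required error.

Now let $p^0,p^1$ be unknown. Run the appropriate procedure on half of the sample for every pair on a grid of mesh $N^{-2}$. For the nearest pair, the sample is within total variation $1/N$ of one generated with that pair. Thus the best candidate $g^*$ has the required expected error.

We select a candidate by the method of Yatracos (1985). On the other half of the sample, score $g$ by the largest absolute empirical mean of $(y-g)\,\mathrm{sgn}(g'-g'')$ over pairs of candidates $g',g''$. Let $\hat g$ have the smallest score. Let $\zeta$ be the largest deviation of any of these means from its expectation, so $E\zeta=O(\sqrt{\log N/N})$. With $u=\mathrm{sgn}(\hat g-g^*)$,
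$$\|\hat g-g^*\|_1\le|E(y-\hat g)u|+|E(y-g^*)u|\le2\|g^*-f\|_1+2\zeta.$$
Hence $\|\hat g-f\|_1\le3\|g^*-f\|_1+2\zeta$. □

This completes the proof of Theorem 1.

## 4. The Lower Bound

In the hard problem, an arm is worth pulling only on a fraction $\beta$ of the inputs. Ignoring it costs about $\beta T$. We show that an efficient learner needs almost $\beta^{-2}$ pulls to find those inputs. The two costs meet at $T^{2/3}$.

There is an obstacle to any such reduction. Conjunctions are efficiently learnable with noise, so a reduction that produced unlimited exact examples would itself break LPN. Our reduction produces payoffs whose means are wrong by about $\beta$. The error bound holds *at every input*, so even a learner that chooses its pulls adaptively needs about $\beta^{-2}$ of them to notice.

### 4.1. A Search Game

Assume without loss of generality that $\epsilon\le1/2$ and $c\ge1$. For a large integer $\ell$, set
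$$b=\Big\lceil\frac{\epsilon\ell}{2c}\Big\rceil,\quad n=\ell2^b,\quad\beta=2^{-\ell},\quad m=\lfloor\beta^{-2+\epsilon}\rfloor,\quad T=m/\beta.$$
For large $\ell$ we have $n^c\le\beta^{-\epsilon}$.

To draw an input from $D$, choose $u=(u_1,\dots,u_\ell)$ uniformly from $(\mathbb F_2^b)^\ell$ and set
$$x_{j,v}=\langle u_j,v\rangle\qquad(1\le j\le\ell,\ v\in\mathbb F_2^b).$$
To draw a target, choose $v_1,\dots,v_\ell\in\mathbb F_2^b$ and $\theta\in\mathbb F_2^\ell$ independently and uniformly. Define $z(x)\in\mathbb F_2^\ell$ by $z_j(x)=x_{j,v_j}+\theta_j$, and let $h(x)=1$ exactly when $z(x)=0$.

The target is a conjunction of $\ell$ literals. Each fixed input satisfies a random target with probability $\beta$. If no $v_j$ is zero, the target also has mass exactly $\beta$ under $D$.

To each target we attach a payoff function satisfying
$$|f_h(x)-p^{h(x)}|\le\beta\quad\text{for all }x. \tag{4}$$
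In the concept model, take $f_h=p^{h}$.

For a link with floor $p^0$, choose two of its values $q$ and $p^1=\sigma(t_1)$ with $p^0<q<p^1<1$. Take $f_h(x)=\sigma(t_1-C\ell\,|z(x)|)$, where $|z|$ is Hamming weight. Equation 4 holds for a large constant $C$. Since $|z(x)|$ is a real affine function of $x$, this is a link payoff on $(x,1)/\sqrt{n+1}$ with $B=\mathrm{poly}(n)$, and so is the constant $q$. After enlarging $c$, one argument therefore covers both parts of Theorem 2.

In the *search game*, a random target is hidden and the player is shown $T$ independent inputs. It may adaptively *open* at most $m$ of them, each at most once. Opening $x$ reveals a Bernoulli($f_h(x)$) payoff. The *score* is the number of opened inputs with $h(x)=1$.

### 4.2. From Low Regret to a High Score

**Lemma 3** *An algorithm violating Theorem 2 yields a player with running time $2^{O(\ell)}$ and expected score at least $m/2$, for all large $\ell$.*

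**Proof:** Run the algorithm with one arm of constant mean $q$ and $k-1$ *risky* arms with independent random targets $h_i$. For each risky arm $i$, define four counts:

- $U_i$ counts steps with $h_i(x)=1$.
- $C_i$ counts those steps on which another risky arm's target is also 1.
- $O_i$ counts steps on which only $h_i$ is 1, but arm $i$ is not pulled.
- $F_i$ counts pulls of arm $i$ with $h_i(x)=0$.

Let $\Delta=\frac12\min\{q-p^0,p^1-q\}$. For large $\ell$, each step counted by $O_i$ or $F_i$ has regret at least $\Delta$. A step is counted by at most one $O_i$ and at most one $F_i$. Since $T\le\beta^{-3}$, a uniformly random risky arm $i$ satisfies
$$E(O_i+F_i)\le\frac{2\,\mathtt{Reg}}{\Delta(k-1)}\le\frac4\Delta\beta^{-2+2\epsilon}=o(m).$$
Also, $EC_i\le Tk\beta^2=mk\beta=o(m)$, because $k\le T^{1/3}\le\beta^{-1+\epsilon/3}$. Except with probability $\ell2^{-b}=o(1)$, the target $h_i$ has mass $\beta$, and then $U_i$ is binomial with mean $m$. Thus $E\min\{U_i,m\}=(1-o(1))m$.

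The player places the hidden target at a random risky arm $i$ and simulates the other arms itself. It opens an input whenever the algorithm pulls arm $i$, stopping after $m$ openings. In the complete run, arm $i$ is pulled on at least $U_i-C_i-O_i$ positive inputs. The score is therefore at least
$$\min\{U_i,m\}-C_i-O_i-F_i,$$
whose expectation is $(1-o(1))m$. □

### 4.3. From a High Score to Noisy Parity

The reduction uses two familiar devices. A conjunction is an average of parities, as in the connections studied by Feldman et al. (2009). Also, tabulating all linear functions of a block turns a dense parity into a sparse one.

**Lemma 4** *If a player with running time $2^{O(\ell)}$ has expected score at least $m/2$ for all large $\ell$, then Assumption 1 is false.*

**Proof:** Fix $\tau<1/2$. We construct a test that distinguishes LPN samples from samples with independent uniform labels.

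*Payoffs from parities.* Choose a constant $r$ and a function $g:\mathbb F_2^r\to[0,1]$ whose mean is $p^0$ on uniform bits and $p^1$ on independent Bernoulli($\tau$) bits. To see that this is possible, consider the event that the fraction of ones is below $(\tau+1/2)/2$. Its two probabilities tend to 0 and 1 as $r$ grows. Let $g$ take one value on this event and another off it. The values solving the two mean equations tend to $p^1$ and $p^0$, so they eventually lie in $[0,1]$.

Let $S\in\mathbb F_2^{r\times\ell}$ be uniform, and let $e$ consist of $r$ Bernoulli($\tau$) bits. The vector $Sz$ is zero if $z=0$ and uniform otherwise. Hence, for every $x$,
$$E_{S,e}\,g(Sz(x)+e)=p^{h(x)}. \tag{5}$$

*Embedding the secret.* Choose $\gamma\in(0,1/2)$ with binary entropy at most $\epsilon/4$. Given $\kappa$, take $\ell=\lceil C'\sqrt\kappa\rceil$. Since $b=\Omega(\ell)$, a large constant $C'$ ensures that, for large $\kappa$,
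$$\gamma\ell b\ge r\kappa+(r+1)\ell. \tag{6}$$
Draw uniform matrices $G_1,\dots,G_\ell\in\mathbb F_2^{b\times\kappa}$ and a uniform $\theta$. For any fixed secret $s\ne0$, the vectors $v_j=G_js$ are independent and uniform. They define a target with exactly the distribution used in the game.

For a matrix $S$, define a linear map $\Lambda_S:(\mathbb F_2^b)^\ell\to(\mathbb F_2^\kappa)^r$ by
$$\Lambda_S(u)_i=\sum_jS_{ij}G_j^\top u_j.$$
If $x$ is the input generated by $u$, then
$$(Sz(x))_i=\langle\Lambda_S(u)_i,s\rangle+(S\theta)_i. \tag{7}$$

*The map is almost always onto.* Call $S$ *spread* if every nonempty sum of its rows has weight at least $\gamma\ell$. The binomial tail bound gives
$$\Pr(S\text{ is not spread})\le\phi:=2^r\beta^{1-\epsilon/4}.$$
If $\Lambda_S$ is not onto, there is a nonzero tuple $(\xi_1,\dots,\xi_r)\in(\mathbb F_2^\kappa)^r$ such that $G_j\sum_iS_{ij}\xi_i=0$ for every $j$.

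Fix a nonzero tuple and a spread $S$. Looking at a coordinate in which some $\xi_i$ is nonzero shows that $\sum_iS_{ij}\xi_i\ne0$ for at least $\gamma\ell$ indices $j$. The matrices $G_j$ annihilate all these vectors with probability at most $2^{-\gamma\ell b}$. There are at most $2^{r\kappa+r\ell}$ choices of tuple and matrix. By Equation 6, with probability at least $1-2^{-\ell}$ over the $G_j$, the map $\Lambda_S$ is onto for every spread $S$. Call such a choice of the $G_j$ *good*.

*Generating the game.* Generate each of the $T$ inputs, together with a concealed payoff, as follows.

1. Draw a fresh uniform $S$.
2. If $\Lambda_S$ is not onto, use a uniform $u$ and a Bernoulli($p^0$) payoff.
3. Otherwise, take $r$ fresh samples $(a_i,\lambda_i)$. Choose $u$ uniformly among the solutions of $\Lambda_S(u)=(a_1,\dots,a_r)$, and use a Bernoulli($g(\lambda+S\theta)$) payoff.

In either case, $u$ is uniform conditional on $S$. The inputs therefore have distribution $D$, and $S$ is uniform conditional on the input. Run the player, enforcing its time and opening limits. Compute
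$$Z=\frac1m\sum_{\text{opened}}(y-p^0)\in[-1,1],$$
and accept with probability $(1+Z)/2$.

*Uniform labels.* If the $\lambda_i$ are uniform, all payoffs are independent Bernoulli($p^0$) variables, independent of the inputs. Hence $EZ=0$.

*LPN labels.* Suppose the samples have secret $s\ne0$ and the $G_j$ are good. By Equation 7, Step 3 evaluates $g$ at $Sz(x)+e$. By Equation 5, the simulated payoff mean at every input is within $\phi$ of $p^{h(x)}$. It is thus within $\phi+\beta$ of $f_h(x)$.

Condition on the $G_j$, on $\theta$, on all inputs, and on the player's coins. The real and simulated games differ only in at most $m$ Bernoulli observations, whose means are bounded away from 0 and 1. By the chain rule, the relative entropy between their transcripts is
$$O\big(m(\phi+\beta)^2\big)=O(\beta^{\epsilon/2})=o(1),$$
however the player chooses what to open. By Pinsker's inequality, the two expectations of $Z$ differ by $o(1)$. Choices of the $G_j$ that are not good contribute another $o(1)$.

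In the real game, Equation 4 and the score guarantee give $EZ\ge(p^1-p^0)/2-\beta$. Our test therefore has constant advantage for every $s\ne0$. Its running time is $2^{O(\ell)}=2^{O(\sqrt\kappa)}$.

*Recovering the secret.* We finish with the standard search-to-decision argument. The secret $s=0$ is recognized from the bias of the labels. Otherwise, replace coordinate $j$ of every sample vector by a fresh random bit. If $s_j=0$, the samples remain LPN samples. If $s_j=1$, their labels become independent and uniform. Repeating the test $O(\log\kappa)$ times per coordinate recovers $s$ with probability $2/3$. □

Lemmas 3 and 4 prove Theorem 2.

### 4.4. Discussion

The proof gives the learner considerable help. The input distribution and payoff probabilities are known, the gaps are constant, and the conjunctions have only $O(\log n)$ literals. All inputs may even be revealed in advance.

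The theorem also settles the exponent in the policy-identification problem of Strehl et al. (2006). By Equation 1 and Lemma 2, uniform exploration returns a policy with expected shortfall $\alpha$ after $k(k/\alpha)^2$ pulls, up to factors polynomial in $n$ and $\log(k/\alpha)$. Suppose a polynomial-time method for conjunctions needed only $\mathrm{poly}(n)\,k(k/\alpha)^{2-\delta}$ pulls, for some $\delta\in(0,1)$. Running it with $k/\alpha=T^{1/(3-\delta)}$ and then following its policy would give regret
$$\mathrm{poly}(n)\,kT^{(2-\delta)/(3-\delta)},$$
contrary to Theorem 2. Efficient identification thus takes essentially $k^3/\alpha^2$ pulls, whereas $k^2/\alpha^2$ suffice with unlimited computation.

## 5. Temporal Credit Assignment

An *associative MDP* has $S$ observable states arranged in layers, and $K$ state–action pairs. It has a fixed start state and two terminal states, which pay 0 and 1. An input $x\sim D$ is revealed at the start of each episode. Each pair $z$ has an unknown concept $h_z\in H$ and two unknown distributions over the next layer, and $h_z(x)$ selects which one applies. Policies may depend on both the input and the state. Regret is measured over $T$ episodes. The bandit problem is the case of a single decision.

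This is a contextual MDP, for which $\sqrt T$ regret is known given a fast-rate estimation oracle (Qian et al., 2024).

**Theorem 3** *If $H$ is SQ-learnable or is the class of halfspaces, an algorithm running in time $\mathrm{poly}(n,S,K,T)$ has regret $\mathrm{poly}(n,S,K,\log T)\,T^{2/3}$ in associative MDPs. Under Assumption 1, the exponent is optimal whenever $H$ contains the conjunctions.*

The difficulty is that a prediction error can misdirect exploration and cause larger errors at the next layer. Algorithm 2 avoids this by retaining all earlier exploration policies. Each input needs only one round in which its exploration policies are modeled accurately. That round may differ between inputs, and the algorithm need not identify it.

**Algorithm 2** ExploreMDP

1. Set $N=\lceil T^{2/3}\rceil$ and $J=K\lceil1+\log_2(KN)\rceil+1$. Let $\mathcal M_1$ be any model.
2. For $j=1,\dots,J$:
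   - For an input $x$ and a pair $z$, let $\pi_{j,z}$ be a policy maximizing the probability of visiting $z$ in $\mathcal M_j$ on input $x$.
   - Run $N$ episodes, each following $\pi_{i,z}$ for a uniform $i\le j$ and a uniform $z$.
   - Apply Lemma 2 to every transition probability, using these episodes. Normalize the predictions for each pair to obtain $\mathcal M_{j+1}$.
3. On each remaining episode, follow an optimal policy of $\mathcal M_{J+1}$.

Each policy is computed by dynamic programming when its input arrives.

**Proof of Theorem 3:** The lower bound follows from Theorem 2. For the upper bound, we suppress dependence on $x$. Let $d^\pi(z)$ be the true probability that $\pi$ visits $z$. Let $e_j(z)\le2$ be the $\ell_1$ error of the transition distribution of $\mathcal M_j$ at $z$. Define
$$d_j(z)=\sum_{z'}d^{\pi_{j,z'}}(z),\qquad C_j=\sum_{i\le j}d_i,\qquad W_j=\sum_zd_j(z)e_j(z).$$
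We use the standard simulation bound (Kearns & Singh, 2002), obtained by coupling two trajectories until they first differ. The probability of any trajectory event under $\pi$ differs between two models by at most $\sum_zd^\pi(z)e(z)$, where the visit probabilities may be computed in either model.

*Accuracy on collected data.* In round $j$, an episode with input $x$ visits $z$ with probability $C_j(z)/(jK)$. Let $\mu$ be the average of this probability over $x$, and let $N_z$ be the number of visits. Conditional on $N_z$, these visits are independent examples from the correspondingly reweighted input distribution. For binomial $N_z$, we have $\mu\,E(N_z+1)^{-1/2}\le N^{-1/2}$. Normalization at most doubles the $\ell_1$ error. Lemma 2 therefore gives
$$E\sum_zC_j(z)e_{j+1}(z)\le\zeta:=\frac{2JK^2SP}{\sqrt N}, \tag{8}$$
where the expectation covers the training data and $x$.

*An accurate round covers every policy.* Write $\hat d$ for visit probabilities in $\mathcal M_j$. Let $W_{j,z}=\sum_{z'}d^{\pi_{j,z}}(z')e_j(z')$, so that $\sum_zW_{j,z}=W_j$. For every $\pi$, the choice of $\pi_{j,z}$ and the simulation bound give
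$$\hat d^\pi(z)\le\hat d^{\pi_{j,z}}(z)\le d_j(z)+W_{j,z}.$$
It follows that $\sum_z\hat d^\pi(z)e_j(z)\le3W_j$. Applying the simulation bound with the visit probabilities of $\mathcal M_j$ yields
$$d^\pi(z)\le d_j(z)+4W_j. \tag{9}$$

*Accurate rounds occur.* Call round $j$ *settled* for $x$ if $d_j(z)\le C_{j-1}(z)+1/N$ for every $z$. In an unsettled round, some $C_{j-1}(z)+1/N$ more than doubles. This quantity starts at $1/N$, and such a doubling requires it to be below $K$, since $d_j(z)\le K$. By the choice of $J$, every input has a settled round. In that round,
$$W_j\le\sum_zC_{j-1}(z)e_j(z)+2K/N.$$
Summing Equation 8 over rounds gives $E\min_jW_j\le J\zeta+2K/N$.

*The final policy.* By Equation 9,
$$E\max_\pi\sum_zd^\pi(z)e_{J+1}(z)\le\zeta+8K(J\zeta+2K/N).$$
By the simulation bound, the policy of Step 3 has expected shortfall at most twice this quantity. Exploration costs at most $JN$. Substituting $N$ proves the theorem. □

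## 6. Conclusion

Under subexponential hardness of noisy parity, the optimal polynomial-time regret exponent in associative bandit problems is $2/3$. This holds for every SQ-learnable class containing the conjunctions, for halfspaces, and for every monotone Lipschitz link with a floor. For the concept classes, it also holds when actions have delayed effects. The upper bounds need no hardness assumption.

Uniform exploration was introduced in this setting as a simple first method. Our results show that, in the worst case, its dependence on $k$ and $T$ is essentially the best that an efficient learner can achieve.

The lower bound requires payoffs to remain noisy on the inputs where an arm is bad. It does not cover links whose base rate is zero, such as the ordinary logistic function. Determining the efficient regret as the base rate tends to zero is a natural next question.
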